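# Consistency criterion and recovery thresholds for almost periodic stochastic process models with unknown frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** One path of a point process with stochastic intensity $\lambda_0(t)Y(t)$ is observed. The exposure $Y$ is observable and predictable, and $\lambda_0$ is a uniformly almost periodic function with completely unknown frequencies. Errors are measured on the observation window with weight $Y$. For infinite total exposure we give an explicit condition on the path of $Y$ that is necessary and sufficient for strongly consistent estimation of all such $\lambda_0$. No mixing or stationarity is assumed. Under a bound on the variation of $Y$, which covers bounded nonincreasing exposures, we find the optimal squared error to first order in the total exposure. Each harmonic has a sharp threshold, obtained by balancing entropy against the rational dimension of the frequencies. A sieve estimator attains the resulting bound for every $\lambda_0$. No estimator improves on it when the frequencies are perturbed at random with their rational relations preserved. Both results also hold for an almost periodic drift of a diffusion.

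## 1. Introduction

Consider a probability space with a filtration $\{\mathcal F_t\}$, carrying a point process $N$ whose stochastic intensity has Aalen's [1] multiplicative form

$$\lambda_0(t)Y(t). \tag{1.1}$$

The *exposure* $Y\ge 0$ is observed and predictable, and $\Lambda(T)=\int_0^TY\,dt$ is finite for finite $T$. The exposure may depend on the past of $N$. In parallel we study the equation

$$dX(t)=\lambda_0(t)a(t,X)\,dt+dW(t), \tag{1.2}$$

where $W$ is a Wiener process and the exposure is $Y=a^2$.

In both models $\lambda_0$ is *uniformly almost periodic* (UAP), that is, a uniform limit of trigonometric polynomials with real frequencies. A UAP function $f$ has a mean $\operatorname{Av}f=\lim T^{-1}\int_0^Tf\,dt$ and a Fourier series with a countable spectrum, and Parseval's identity holds [2].

These models were studied by Leśkow [11]. He proved consistency of a sieve maximum likelihood estimator when the periods belong to a known countable set and $Y$ is $\varphi$-mixing, with moments bounded above and below. His error is measured by $\operatorname{Av}|f|$. In that norm two sinusoids with different frequencies stay a fixed distance apart, so frequencies must be found exactly. Since we have no list of candidate frequencies, we use instead the finite-window norm

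$$\|f\|_T=\Lambda(T)^{-1}\int_0^T|f(t)|Y(t)\,dt. \tag{1.3}$$

For $Y$ bounded above and below it is equivalent to $T^{-1}\int_0^T|f|\,dt$.

For Poisson processes with constant exposure, one unknown period was treated by Vere-Jones [16] and by Helmers, Mangku and Zitikis [8]. Finitely many unknown, separated frequencies were treated by Shao and Lii [14] and by Chen, Lee and Negahban [3]. Related regression results are in [6] and [15]. These papers give sufficient conditions, in settings where the amount of data grows in proportion to $T$. They leave two questions open. For which exposures can an arbitrary UAP function be estimated? When it cannot, what part of it can?

Section 2 answers the first question for the norm (1.3), when $\Lambda(\infty)=\infty$. The condition is

$$\log\int_{\mathbb R}\exp\Big\{\int_0^T\cos(zt)Y(t)\,dt-\frac{z^2}{2}\Big\}dz\sim\Lambda(T).$$

One estimator is strongly consistent, for every $\lambda_0$, on the paths where this holds. Every estimator fails on almost all other paths, for a dense set of $\lambda_0$. The condition follows from $\Lambda(T)/\log T\to\infty$, and for nonincreasing $Y$ the two are equivalent.

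Section 3 answers the second question under a bound on the variation of $Y$. Two examples are Omori's aftershock law $Y(t)=c/(1+t)$ and a constant exposure of total size $c\log T$, which describes a few events spread over many cycles. For a rational subspace $F\subset\mathbb R$, let $\lambda_F$ be the part of $\lambda_0$ with frequencies in $F$. In both examples, outside a countable set of $c$, the recoverable part is $\lambda_F$ for the subspace maximizing

$$c\operatorname{Av}(\lambda_F\log\lambda_F)-\dim F.$$

More precisely, the error $\operatorname{Av}(\lambda_0-\lambda_F)^2$ can be achieved for every $\lambda_0$, and it cannot be reduced when the frequencies are randomly perturbed. Section 4 treats the model (1.2).

Several ideas come from elsewhere. The square-root posterior of Section 2 is that of Walker and Hjort [17], and the converse uses Ginibre's correlation inequality [5]. The criterion resembles Pisier's entropy description of Sidon sets [13]. The density $c/t$ is known to be critical in the harmonic analysis of random integers [9], and flags of subspaces with an entropy condition occur at this density in [4]. Our chain of subspaces is built like a Harder–Narasimhan filtration [7]. The closest statistical result is the piecewise constant risk curve for planted subgraphs of Lee, Pernice, Rajaraman and Zadik [10]. As is usual for planted models, our lower bound compares the true parameter with a draw from the posterior.

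## 2. Consistent estimation in point process models

Let $P_\lambda$ be the law of the observations when $\lambda_0=\lambda\ge0$, and put

$$L_T(\lambda)=\exp\Big\{\int_0^T\log\lambda\,dN+\int_0^T(1-\lambda)Y\,dt\Big\}.$$

In all impossibility statements we assume, as in [11], that $L_T(\lambda)$ is the density of $P_\lambda$ with respect to $P_1$ on $\mathcal F_T$. Thus the mechanism generating $Y$ does not itself involve $\lambda$. Estimators are progressively measurable in $T$.

We repeatedly use the following fact [12]. If $\phi$ is deterministic and $e^\phi\lambda_0$ is bounded, then

$$\exp\Big\{\int_0^T\phi\,dN-\int_0^T(e^\phi-1)\lambda_0Y\,dt\Big\} \tag{2.1}$$

is a $P_{\lambda_0}$-supermartingale. Put $Q_T(f)=L_T(f)/L_T(\lambda_0)$ for $f$ bounded above and away from zero. Taking $\phi=s\log(f/\lambda_0)$ gives the supermartingale

$$Q_T(f)^s\exp\int_0^T\chi_sY\,dt,\qquad \chi_s=sf+(1-s)\lambda_0-f^s\lambda_0^{1-s}. \tag{2.2}$$

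This holds for $s<1$, and for all $s$ if $\inf\lambda_0>0$.

For a finite measure $\mu$ on $[0,\infty)$ and a standard normal variable $Z$, define

$$h(\mu)=-\log\mathbb E\exp\Big\{-\int(1-\cos Zt)\,\mu(dt)\Big\}.$$

Write $h(T)$ for its value at $\mu=Y1_{[0,T]}\,dt$, with the expectation taken over $Z$ only. This is a nondecreasing function computed from the path of $Y$. The condition of the Introduction reads

$$h(T)/\Lambda(T)\to0. \tag{2.3}$$

Let $\Pi$ be the law of $f=e^g$, where $g(t)=\sum_{j\le k}(x_j\cos\omega_jt+y_j\sin\omega_jt)$. Here $k\ge1$ has probability $2^{-k}$, and the $x_j,y_j,\omega_j$ are independent standard normal variables. Set

$$\Pi_T(df)\propto L_T(f)^{1/2}\,\Pi(df),\qquad \hat\lambda_T=\Big(\int\sqrt f\;\Pi_T(df)\Big)^2. \tag{2.4}$$

**THEOREM 2.1.** (i) *For every nonnegative UAP function $\lambda_0$, we have $\|\hat\lambda_T-\lambda_0\|_T\to0$ almost surely on the event where $\Lambda(\infty)=\infty$ and (2.3) holds.*

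(ii) *Let $\tilde\lambda_T$ be any estimator. Let $\lambda_*$ be UAP with $\inf\lambda_*=2\beta>0$, and let $a_j>0$ satisfy $\sum a_j\le\beta$. For almost every sequence of independent $N(0,1/2)$ frequencies $\omega_j$, the function*

$$\lambda_0(t)=\lambda_*(t)+\sum_{j\ge1}a_j\cos\omega_jt$$

*has the following property. Under $P_{\lambda_0}$, condition (2.3) holds almost surely on the event where $\Lambda(\infty)=\infty$ and $\|\tilde\lambda_T-\lambda_0\|_T\to0$.*

Each part rests on one lemma.

**LEMMA 2.2.** *Put $B_T(f)=\int_0^T(f-\lambda_0)^2f^{-1}Y\,dt$. There is an almost surely finite $K$ such that, for all $T$,*

$$\frac12\int_0^T\Big(\sqrt{\hat\lambda_T}-\sqrt{\lambda_0}\Big)^2Y\,dt\le2\log K-2\log\int e^{-B_T/2}\,d\Pi.$$

*Proof.* We have $\chi_{1/2}=\frac12(\sqrt f-\sqrt{\lambda_0})^2$. Put $A_T(f)=\int_0^T\chi_{1/2}Y\,dt$. Writing $\lambda_0=fz^2$ with $z\ge0$, we also have

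$$-\chi_{-1/2}=f(z-1)^2(z+\tfrac12)\le(f-\lambda_0)^2/f.$$

Integrate (2.2) against $\Pi$ for $s=\pm\frac12$. The resulting positive supermartingales are almost surely bounded over rational $T$, and so over all $T$ by Fatou's lemma. Hence

$$\int Q_T^{1/2}e^{A_T}\,d\Pi\le K,\qquad\int Q_T^{-1/2}e^{-B_T}\,d\Pi\le K.$$

Let $I=\int Q_T^{1/2}\,d\Pi$. The first bound and Jensen's inequality give $\int A_T\,d\Pi_T\le\log(K/I)$. The second and the Cauchy–Schwarz inequality give $(\int e^{-B_T/2}d\Pi)^2\le KI$. Finally, $A_T$ is convex in $\sqrt f$. ∎

**LEMMA 2.3.** *If $\omega,\omega'$ are independent $N(0,1/2)$ variables and $\mu$ has total mass $n$, then*

$$\mathbb E\exp\Big\{-\int(\cos\omega t-\cos\omega't)^2\,d\mu\Big\}\le\exp\{-h(\mu)^2/2n\}.$$

*Proof.* Tilt the law of $Z$ by $\exp\int\cos Zr\,\nu(dr)$, and let $q_\nu(t)$ be the tilted mean of $1-\cos Zt$. The tilted covariance of $\cos Zs$ and $\cos Zt$ is nonnegative. Indeed, take two copies $Z,Z'$ and put $x=(Z+Z')/2$ and $y=(Z-Z')/2$, which are independent and identically distributed before tilting. The covariance is a positive multiple of

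$$\mathbb E\Big[\sin xs\,\sin xt\,\sin ys\,\sin yt\,\exp\Big\{2\int\cos xr\cos yr\,\nu(dr)\Big\}\Big].$$

Expanding the exponential writes this as a sum of integrals of squares.

It follows that $q_\nu$ decreases as $\nu$ increases, and $0\le q_\nu\le q_0\le1$. Put $q=\int_0^1q_{s\mu}\,ds$. For a function $0\le w\le1$, differentiation in $s$ gives

$$h(w\mu)=\int_0^1\!\!\int q_{sw\mu}\,w\,d\mu\,ds\ge\int qw\,d\mu, \tag{2.5}$$

with equality for $w=1$.

The variables $Z_1=\omega+\omega'$ and $Z_2=\omega-\omega'$ are independent standard normal, and

$$(\cos\omega t-\cos\omega't)^2=(1-\cos Z_1t)(1-\cos Z_2t).$$

Average over $Z_2$ and apply (2.5) with $w=(1-\cos Z_1t)/2$. The expectation in the lemma is then at most

$$\mathbb E\exp\Big\{-\frac12\int q(t)(1-\cos Z_1t)\,d\mu\Big\}=e^{-h(q\mu/2)}.$$

A second use of (2.5) gives $h(q\mu/2)\ge\frac12\int q^2d\mu\ge h(\mu)^2/2n$. ∎

*Proof of Theorem 2.1.* (i) Fix $\varepsilon>0$. Approximating $\log(\lambda_0+\varepsilon/2)$, choose a real trigonometric polynomial $p$, with frequencies $\omega_1,\dots,\omega_k$, such that $\lambda_0\le e^p\le\lambda_0+\varepsilon$. Then $(e^p-\lambda_0)^2e^{-p}\le\varepsilon$.

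Let $g$ have coefficients in a small fixed neighbourhood of those of $p$, and arbitrary frequencies $\omega_j+z_j$. For some $C\ge1$,

$$(e^g-\lambda_0)^2e^{-g}\le2\varepsilon+2C\sum_j(1-\cos z_jt).$$

This holds because the left side is bounded, and is at most $2\varepsilon$ when the sum is small.

For an even function $\Phi\ge0$ we have $\mathbb E\Phi(Z-\omega)\ge e^{-\omega^2/2}\mathbb E\Phi(Z)$. Jensen's inequality gives $h(C\mu)\le Ch(\mu)$. Therefore

$$\int e^{-B_T/2}\,d\Pi\ge c\exp\{-\varepsilon\Lambda(T)-kCh(T)\},$$

with $c>0$ independent of $T$. Since $\varepsilon$ is arbitrary, Lemma 2.2 shows that $\int_0^T(\hat\lambda_T^{1/2}-\lambda_0^{1/2})^2Y\,dt=o(\Lambda(T))$ on the stated event. As $\lambda_0$ is bounded, the Cauchy–Schwarz inequality gives (i).

(ii) Fix $\eta>0$ and choose $j$ with $a_j^2<\beta\eta^2/8$. Let $\tau_n$ be the time when $\Lambda$ reaches $n$, and put

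$$D_n=\{\tau_n<\infty,\ h(\tau_n)\ge\eta n,\ \|\tilde\lambda_{\tau_n}-\lambda_0\|_{\tau_n}\le a_j\eta^2/16\}.$$

Condition on all frequencies except $\omega_j$, and put $b=\lambda_0-a_j\cos\omega_jt\ge\beta$. For a fixed observed path, any two values $\omega,\omega'$ of $\omega_j$ for which $D_n$ occurs satisfy

$$\int_0^{\tau_n}(\cos\omega t-\cos\omega't)^2Y\,dt\le\eta^2n/4.$$

By Lemma 2.3 the set of these values has probability at most $e^{-\eta^2n/8}$. This also bounds the probability of $D_n$ when the path is drawn from $P_b$, independently of $\omega_j$.

By (2.2) with $s=2$, the density of $P_{\lambda_0}$ with respect to $P_b$ at time $\tau_n$ has second moment at most $e^{a_j^2n/\beta}$ on $\{\tau_n<\infty\}$. Under the true joint law, the Cauchy–Schwarz inequality therefore gives

$$\mathbb P(D_n)\le\exp\{a_j^2n/2\beta-\eta^2n/16\}.$$

This is summable. On the stated event we thus have $h(\tau_n)<\eta n$ for all large $n$, almost surely. Monotonicity of $h$ gives $\limsup h/\Lambda\le\eta$. Let $\eta\to0$ along a sequence and apply Fubini's theorem. ∎

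**COROLLARY 2.4.** *Suppose $\Lambda(\infty)=\infty$. Condition (2.3) holds whenever $\Lambda(T)/\log T\to\infty$. For nonincreasing $Y$ the converse also holds.*

*Proof.* Restricting to $|Z|\le1/(T\sqrt{\Lambda(T)})$ gives $h(T)\le\log(T\sqrt{\Lambda(T)})+O(1)$.

If $Y$ is nonincreasing and $|z|\ge1/v$, then $|\int_v^T\cos(zt)Y\,dt|\le2vY(v)\le2\Lambda(v)$. Choosing $T$ with $\Lambda(T)=4\Lambda(v)$, we get $e^{-h(T)}\le v^{-1}+e^{-\Lambda(v)}$. So (2.3) fails if $\Lambda(v)=O(\log v)$ along a sequence $v\to\infty$. ∎

**Remark 2.5.** Under the mixing and moment assumptions of [11], $\Lambda$ grows linearly and (2.3) holds. In general no growth rate is necessary. Let $Y$ be the indicator of disjoint intervals $[t_j,t_j+j]$, placed arbitrarily far apart. Restricting to $|Z|\le j^{-2}$ and $\operatorname{dist}(Zt_j,2\pi\mathbb Z)\le1/j$ shows that the $j$-th interval has $h=O(\log 2j)$. Since $q_\nu$ decreases in $\nu$, the functional $h$ is subadditive, and (2.3) follows.

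## 3. Optimal sieve estimation in point process models

We first define the thresholds. Let $\lambda\ge0$ be UAP with Fourier series $\sum\alpha(\xi)e^{i\xi t}$, and let $V$ be the rational span of its spectrum. All subspaces and dimensions are over $\mathbb Q$.

For a subspace $F$, let $f_F$ be obtained from $f$ by keeping the harmonics in $F$. This is a conditional expectation on the Bohr compactification. In particular, it preserves the class of UAP functions, positivity and the mean, and it contracts the supremum norm. Put

$$H(F)=\operatorname{Av}(\lambda_F\log\lambda_F).$$

By Jensen's inequality, $H$ increases with $F$.

**PROPOSITION 3.1.** *For every $c>0$, the function $cH(F)-\dim F$ has a maximizer $V_c$ among the finite-dimensional subspaces of $V$. For every such subspace $F$,*

$$H(V_c)-H(F)\ge(\dim V_c-\dim F)/c\quad\text{if }F\subset V_c, \tag{3.1}$$

$$H(F)-H(F\cap V_c)\le(\dim F-\dim(F\cap V_c))/c. \tag{3.2}$$

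*Moreover, $V_c\subset V_{c'}$ for $c<c'$, whichever maximizers are chosen. For $\xi\neq0$ in the spectrum, the threshold*

$$\kappa(\xi)=\inf\{c:\xi\in V_c\}$$

*is positive and finite.*

*Proof.* Since $V$ is countable, a maximizing sequence $F_j$ has a subsequence whose indicators converge pointwise to that of a subspace $F$. Then $\dim F\le\liminf\dim F_j<\infty$. Approximation by polynomials shows that $\lambda_{F_j}\to\lambda_F$ uniformly. So $F$ is a maximizer. Inequality (3.1) is immediate.

Suppose $\inf\lambda>0$ and put $q=\lambda_F\lambda_{F'}/\lambda_{F\cap F'}$. Since $(\lambda_F)_{F'}=\lambda_{F\cap F'}$, we have $\operatorname{Av}q=\operatorname{Av}\lambda$. Jensen's inequality gives $\operatorname{Av}[\lambda_{F+F'}\log(\lambda_{F+F'}/q)]\ge0$, that is,

$$H(F)-H(F\cap F')\le H(F+F')-H(F'). \tag{3.3}$$

Adding a small constant to $\lambda$ and passing to the limit extends (3.3) to $\lambda\ge0$. Take $F'=V_c$ and compare $V_c$ with $F+V_c$ to obtain (3.2).

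For $c<c'$, let $r=\dim V_c-\dim(V_c\cap V_{c'})$. Inequalities (3.1) and (3.2) give $r/c\le r/c'$, so $r=0$.

For small $c$ we have $V_c=\{0\}$. As $c\to\infty$, maximality gives $H(V_c)\to H(V)$. But if $\xi\notin F$, Pinsker's inequality gives $H(V)-H(F)\ge|\alpha(\xi)|^2/(2\operatorname{Av}\lambda)$. Hence $0<\kappa(\xi)<\infty$. ∎

We now consider a sequence of experiments indexed by $n$, each with its own $N$ and $Y$. The end of observation is expressed by setting $Y=0$. Integrals without limits are over $[0,\infty)$, and $L=L_\infty$. We assume:

**(A)** The paths of $Y$ have bounded variation, vanish eventually, and satisfy

$$\int t\,|dY(t)|\le n,\qquad\int|dY(t)|\le\sqrt n.$$

For example, (A) holds for any nonincreasing predictable exposure with $Y(0)\le\sqrt n$, stopped at a finite time no later than when $\Lambda$ reaches $n$. Condition (A) implies $\Lambda(\infty)\le n$ and $tY(t)\le n$. We write $(f,g)_Y=\int f\bar gY\,dt$ and $\|f\|_Y^2=(f,f)_Y$.

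Let $u(c)$ be the largest maximizer of $\Lambda(u)-c\log u$ on $[1,\infty)$. Then $u(c)\le e^{n/c}$, and

$$\Lambda(v)-\Lambda(u(c))\le c\log(v/u(c))\qquad(v\ge1). \tag{3.4}$$

It will turn out that the harmonic $\xi$ can be followed up to time $u(\kappa(\xi))$ and is lost afterwards. Accordingly, with the sum taken over the spectrum, put

$$R(s)=\sum_{\xi\ne0}|\alpha(\xi)|^2\big[\Lambda(\infty)-\Lambda(u(s\kappa(\xi)))\big]. \tag{3.5}$$

**The estimator.** Let $U=\{e^{j/n}:j\ge0\}$. Between neighbouring points of $U$, the function $\Lambda$ increases by at most 1.

A *profile* is a strictly positive trigonometric polynomial $G$ on a torus $(\mathbb R/2\pi\mathbb Z)^d$. For a subspace $F\subset\mathbb Q^d$, the profile $G_F$ keeps the harmonics in $F$. A given $G$ has only finitely many distinct $G_F$.

A *flag* $\sigma$ consists of linearly independent vectors $k_1,\dots,k_d\in\mathbb Z^d$ and times $v_1,\dots,v_d\in U$. It defines the decreasing subspaces $\sigma(t)=\operatorname{span}\{k_j:v_j\ge t\}$. For $\nu\in\mathbb R^d$, put

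$$S_u(G,\nu,\sigma)=\int_0^u\log\frac{G(\nu t)}{G_{\sigma(t)}(\nu t)}\,dN(t).$$

Enumerate the profiles with rational coefficients, in all dimensions. A *candidate* of size $m$ is a triple $(G,u,\nu)$, where $G$ is one of the first $m$ profiles, $u\in U\cap[1,e^{mn}]$, and $\nu\in(nu)^{-1}\mathbb Z^d\cap[-m,m]^d$. It is *accepted* if every flag with all $v_j\le u$ satisfies

$$S_u(G,\nu,\sigma)\ge\sum_{j=1}^d\Big[\log\frac u{v_j}+\frac{\Lambda(u)-\Lambda(v_j)}m\Big]-n^{2/3}. \tag{3.6}$$

The *atoms* are the constant 1 and the functions $e^{ik\cdot\nu t}1_{[0,u]}(t)$, where $(G,u,\nu)$ is accepted, $k\in\mathbb Z^d$ and $|k|\le m$. The sieve consists of the real parts of linear combinations of atoms whose coefficients have total modulus at most $m$. Let $\hat\lambda_n$ minimize

$$\|g\|_Y^2-2\int g\,dN \tag{3.7}$$

over the sieve. The size $m=m_n\to\infty$ is a universal sequence, fixed after Lemma 3.5.

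**Random frequencies.** Choose a basis $b_1,b_2,\dots$ of $V$. Let $\varphi:V\to\mathbb R$ be the rational-linear map for which the $\varphi(b_j)$ are independent and uniform on prescribed nondegenerate intervals. These may be arbitrarily short intervals around the $b_j$. Denote the law of $\varphi$ by $\pi$.

Almost surely $\varphi$ is injective. By Kronecker's theorem, replacing each frequency $\xi$ by $\varphi(\xi)$ then preserves products, means, positivity and supremum norms. It turns $\lambda$ into a nonnegative UAP function $\lambda^\varphi$ with the same coefficients and thresholds, and so with the same formula (3.5).

Below, "w.h.p." means with probability tending to one as $n\to\infty$.

**THEOREM 3.2.** *Assume (A). Let $\lambda$ be any nonnegative UAP function, and let $0<\varepsilon<1$.*

(i) *If $\lambda_0=\lambda$, then w.h.p.*

$$\|\hat\lambda_n-\lambda_0\|_Y^2\le R(1+\varepsilon)+\varepsilon n.$$

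(ii) *Let $\lambda_0=\lambda^\varphi$ with $\varphi\sim\pi$, and let $\tilde\lambda_n$ be any estimators, which may use knowledge of $\lambda$ and $\pi$. Then w.h.p., under the joint law of $\varphi$ and the data,*

$$\|\tilde\lambda_n-\lambda_0\|_Y^2\ge R(1-\varepsilon)-\varepsilon n.$$

The proof takes five lemmas. Constants $C$ do not depend on $n$ or on the experiment. Put $dM=dN-\lambda_0Y\,dt$.

**LEMMA 3.3.** (a) *If $|\int_0^v\phi\,dt|\le\eta v+C$ for all $v$, then $|\int\phi Y\,dt|\le\eta n+C\sqrt n$.*

(b) *If $f$ is UAP and $\rho>0$, then $|\int_I(f-\operatorname{Av}f)Y\,dt|\le\rho\int_IY\,dt+C\sqrt n$ for all intervals $I$.*

(c) *Let $\Phi$ be a deterministic family of functions, and let its members and $\lambda_0$ be bounded by $C$. If $|\Phi|\le n^C$, then w.h.p. $\max_\Phi|\int\phi\,dM|=O(\sqrt{n\log n})$.*

(d) *If instead $|\Phi|\le e^{Cn}$, then for each $\varepsilon>0$ there is $\delta=\delta(C,\varepsilon)>0$ such that w.h.p. $|\int\phi\,dM|\le\varepsilon n$ for all $\phi\in\Phi$ with $\|\phi\|_Y^2\le\delta n$.*

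*Proof.* Part (a) follows from (A) by integration by parts. For (b), approximate $f-\operatorname{Av}f$ within $\rho$ by a polynomial of mean zero. Its primitive is bounded, so (a) applies.

For real $\phi$ and $\theta>0$, (2.1) and a union bound give

$$\int\phi\,dM\le\theta^{-1}\log(n|\Phi|)+C\theta e^{C\theta}\|\phi\|_Y^2\qquad(\phi\in\Phi)$$

with probability at least $1-1/n$. Apply this to real and imaginary parts, with both signs. Take $\theta=\sqrt{n^{-1}\log n}$ for (c), and a large constant $\theta$ for (d). ∎

The next lemma attaches to each trial frequency vector a flag. The flag records which combinations of its coordinates resonate with the true function, and until what time. It does not depend on $Y$, and this is what allows $Y$ to depend on $N$.

**LEMMA 3.4.** *Fix a profile $G$, a bounded cube in $\mathbb R^d$, and $B,\eta>0$. There is a constant $C$ such that the following holds for large $n$. Let $|f|\le B$, $x\in\mathbb R$ and $u\in U\cup\{\infty\}$. To every $\nu$ in the cube (almost every $\nu$ if $u=\infty$) one can assign a flag $\sigma_\nu$, with $|k_j|\le C$ and $v_j\le u$, so that:*

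(a) *every $Y$ satisfying (A) obeys*

$$\Big|\int_0^u\Big(\frac{G(\nu t)}{G_{\sigma_\nu(t)}(\nu t)}-1\Big)fY\,dt\Big|\le\eta n;$$

(b) *for each flag $\sigma$, the set $\{\nu:\sigma_\nu=\sigma\}$ is covered by $C$ sets of the form $\{\nu:|k_j\cdot\nu-y_j|\le1/v_j\text{ for all }j\}$;*

(c) *if $v\in U$, $v\le u$ and $|\nu_1-x|\le1/v$, then $(1,0,\dots,0)\in\sigma_\nu(v)$.*

*Proof.* There are finitely many functions $\psi_F=G/G_F-1$, and they are smooth. The Fourier coefficients of $\psi_F$ vanish on $F$, because $(G/G_F)_F=1$. Choose $A,K\ge1$ so that, for all $F$,

$$\sum_k|\hat\psi_F(k)|\le A,\qquad\sum_{|k|>K}|\hat\psi_F(k)|\le\eta/2B.$$

Put $\delta=\eta/(8dA)$ and

$$\Xi_v=\Big\{y:\Big|\int_0^ve^{iyt}f(t)\,dt\Big|\ge\delta v\Big\}\cup[x-1/v,\,x+1/v].$$

As a function of $y$, the integral has squared $L^2$ norm at most $2\pi B^2v$ and derivative at most $Bv^2$. So a $1/v$-separated subset of $\Xi_v$ has bounded size. Thus $\Xi_v$ is covered by a bounded number of intervals of length $2/v$.

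Let $\tau(y)$ be the largest $v\in U$ with $v\le u$ and $y\in\Xi_v$, or 1 if there is none. For $u=\infty$ it is finite for almost all $y$, since $\sum_{v\in U}1/v<\infty$.

Choose $k_1,\dots,k_d$ successively among the vectors with $|k|\le K$. At each step maximize $\tau(k\cdot\nu)$ outside the span of the earlier choices, breaking ties in a fixed order. Put $v_j=\tau(k_j\cdot\nu)$. Then

$$|k|\le K\ \text{ and }\ k\notin\sigma_\nu(t)\quad\Longrightarrow\quad\tau(k\cdot\nu)<t. \tag{3.8}$$

This gives (c). It is also clear that (b) holds: $k_j\cdot\nu$ lies in $\Xi_{v_j}$ if $v_j>1$, and in a bounded interval in any case.

Let $\tau(y)<w\le u$. Comparison with the next point of $U$ gives $|\int_0^we^{iyt}f\,dt|\le2\delta w$ for large $n$. Hence the integral over any $(w',w]\subset(\tau(y),u]$ has modulus at most $4\delta w$.

There are at most $d$ maximal intervals on which $\sigma_\nu(t)$ is a constant proper subspace, and elsewhere $\psi_{\sigma_\nu(t)}=0$. Expand in a Fourier series on each interval and use (3.8). For every finite $w\le u$ we obtain

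$$\Big|\int_0^w\psi_{\sigma_\nu(t)}(\nu t)f(t)\,dt\Big|\le4dA\delta w+\eta w/2=\eta w.$$

Lemma 3.3(a) now gives (a). ∎

**LEMMA 3.5.** *Let $\Delta$ be the maximum of $|\int e\,dM|$ over all atoms $e$. For fixed $m$, we have $\Delta/n\to0$ in probability, uniformly over $\lambda_0\le m$ and over experiments satisfying (A).*

*Proof.* Fix $\eta>0$. Lemma 3.4, with $f=\lambda_0$ and $x=0$, assigns a deterministic flag $\sigma_\nu$ to each candidate. By part (a) of that lemma and (2.1),

$$\mathbb E\exp S_u(G,\nu,\sigma_\nu)\le e^{\eta n}. \tag{3.9}$$

At most $n^C$ triples $(G,u,\sigma)$ occur. By part (b), each comes from at most $C\prod_j(nu/v_j)$ candidates. Markov's inequality and a union bound show that w.h.p. all candidates satisfy

$$S_u(G,\nu,\sigma_\nu)\le\sum_j\log(u/v_j)+2\eta n.$$

Put $v=\min_jv_j$. For accepted candidates, (3.6) then forces $\Lambda(u)-\Lambda(v)\le3m\eta n$.

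For each candidate, round $\nu$ to the nearest point $\nu^*\in(nv)^{-1}\mathbb Z^d$. The sets in Lemma 3.4(b) have diameter $O(1/v)$. So the functions $e^{ik\cdot\nu^*t}1_{[0,u]}$, $|k|\le m$, form a deterministic family of size at most $n^C$. Their integrals against $M$, and that of the constant 1, are $o(n)$ w.h.p. by Lemma 3.3(c).

The differences $(e^{ik\cdot\nu t}-e^{ik\cdot\nu^*t})1_{[0,u]}$ form a deterministic family of size at most $e^{C_mn}$, where $C_m$ does not depend on $\eta$. They are $O(1/n)$ on $[0,v]$. For accepted candidates their squared norms are therefore at most $12m\eta n+o(1)$. Apply Lemma 3.3(d), taking $\eta$ small. ∎

We now fix $m_n\to\infty$ so slowly that $m_n\Delta/n\to0$ in probability, with the same uniformity. The contrast (3.7) equals $\|g-\lambda_0\|_Y^2-2\int g\,dM$ up to a term not involving $g$. Hence

$$\|\hat\lambda_n-\lambda_0\|_Y^2\le\min_{g\text{ in the sieve}}\|g-\lambda_0\|_Y^2+o_P(n). \tag{3.10}$$

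The last two lemmas use the same approximation. Let $V'\subset V$ be a subspace, $0\ne\xi\in V'$ and $\rho>0$. Approximate $\lambda_{V'}+\rho/2$ by a polynomial. This gives rationally independent $\omega_1,\dots,\omega_d\in V'$ and a profile $G$ with rational coefficients such that $\xi\in\mathbb Z\omega_1$ and $p(t)=G(\omega t)$ satisfies $\lambda_{V'}\le p\le\lambda_{V'}+\rho$. If $V'$ is finite-dimensional, we take the $\omega_j$ to be a basis of it.

Identify $k\in\mathbb Q^d$ with $k\cdot\omega$. For $F\subset V'$ we have $\lambda_F\le p_F\le\lambda_F+\rho$, and so

$$H(F)\le\operatorname{Av}(\lambda\log p_F)=\operatorname{Av}(\lambda_F\log p_F)\le H(F)+\rho. \tag{3.11}$$

**LEMMA 3.6.** *Let $\lambda_0=\lambda$, let $\xi\neq0$ be in its spectrum, and let $c'>\kappa(\xi)$. Let $u$ be $u(c')$ rounded down to $U$. Then w.h.p. some atom differs from $e^{i\xi t}1_{[0,u]}$ by $O(1/n)$, uniformly in $t$.*

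*Proof.* Take $\kappa(\xi)<c<c'$ and $3\rho=1/c-1/c'$. Choose $G,\omega$ as above for $V'=V_c$, and let $\nu\in(nu)^{-1}\mathbb Z^d$ be nearest to $\omega$. For large $n$, the triple $(G,u,\nu)$ is a candidate. It suffices to show that it is accepted.

As $u\le e^{n/c'}$ and the flag vary, at most $n^C$ distinct integrands occur in $S_u$. Replacing $\nu$ by $\omega$ changes their compensators by $O(1)$. Lemma 3.3(b),(c) and (3.11) show that w.h.p., for all flags with $v_j\le u$,

$$S_u(G,\nu,\sigma)\ge\int_0^u\big[H(V_c)-H(\sigma(t))-2\rho1_{\{\sigma(t)\ne V_c\}}\big]Y\,dt-O(\sqrt{n\log n}).$$

The codimension of $\sigma(t)$ is the number of $j$ with $v_j<t$. By (3.1), the integral is at least

$$(1/c'+\rho)\sum_j[\Lambda(u)-\Lambda(v_j)].$$

By (3.4), $c'\log(u/v_j)\le\Lambda(u)-\Lambda(v_j)+1$. Since $1/m_n\le\rho$ for large $n$, (3.6) follows. ∎

**LEMMA 3.7.** *In the setting of Theorem 3.2(ii), draw $\varphi'$ from the posterior law, independently of $\varphi$ given the data. Let $\xi\neq0$ be in the spectrum of $\lambda$, $0<c<\kappa(\xi)$ and $\gamma>0$. Then w.h.p.*

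$$|\varphi(\xi)-\varphi'(\xi)|>e^{-\gamma n}/u(c). \tag{3.12}$$

*Proof.* Take $c<c'<\kappa(\xi)$, and $0<\rho<1/4$ with $8\rho<(1-c/c')\gamma$. Choose $G,\omega$ as above for $V'=V$. Put $\nu=\varphi(\omega)$ and $\nu'=\varphi'(\omega)$, coordinatewise. Under $\pi$ these vectors have a bounded density with bounded support.

Fix $D>H(V)-H(\{0\})+1$, and call a flag *short* if all $v_j\le e^{Dn}$. Put

$$\ell=(1-\operatorname{Av}\lambda)\Lambda(\infty),\qquad\Psi(\sigma)=\int H(\sigma(t))Y\,dt-\sum_j\log v_j.$$

The marginal density of the data is $\bar L=\int L(\lambda^{\varphi'})\,\pi(d\varphi')$.

*Step 1: typical parameters.* Call $\varphi$ *typical* for the data if

$$\log L(\lambda^\varphi)\le\ell+H(V)\Lambda(\infty)+\rho n, \tag{3.13}$$

$$S_\infty(G,\nu,\sigma)\ge\int[H(V)-H(\sigma(t))]Y\,dt-2\rho n\quad\text{for all short }\sigma. \tag{3.14}$$

Given an injective $\varphi$, both hold w.h.p. For (3.13), use Lemma 3.3(b) and note that $\int\log\lambda^\varphi\,dM$ has variance $O(n)$, since $\lambda\log^2\lambda$ is bounded. For (3.14), use Lemma 3.3(b),(c) and (3.11). The pairs $(\varphi,\text{data})$ and $(\varphi',\text{data})$ have the same law. So $\varphi'$ is typical w.h.p.

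*Step 2: the marginal density.* For any fixed $C_1$, we claim that w.h.p.

$$\log\bar L\ge\ell+\Psi(\sigma)-3\rho n\quad\text{for all short }\sigma\text{ with }|k_j|\le C_1. \tag{3.15}$$

Consider the vectors $y$ with $k_j\cdot y\in(nv_j)^{-1}\mathbb Z\cap[-C,C]$ for all $j$, where $C$ is large. Their number is $O(\prod_j nv_j)$. Let $L_\sigma$ be the average, over these $y$, of the likelihood of the function $t\mapsto G_{\sigma(t)}(yt)$. Then $\mathbb E(L_\sigma/\bar L)\le1$. There are at most $n^C$ flags to consider, so w.h.p. $\bar L\ge e^{-\rho n}L_\sigma$ for all of them.

In $L_\sigma$ keep one term with $|k_j\cdot(y-\nu)|\le1/(nv_j)$ for all $j$. For it,

$$G_{\sigma(t)}(yt)=G_{\sigma(t)}(\nu t)+O(1/n),$$

because only vectors $k_j$ with $v_j\ge t$ are involved. Apply Lemma 3.3(b),(c), conditionally on $\varphi$, together with (3.11) and $\operatorname{Av}p\le\operatorname{Av}\lambda+\rho$. W.h.p. the log-likelihood of this term is at least $\ell+\int H(\sigma(t))Y\,dt-\rho n-o(n)$, for all the flags at once. This proves (3.15).

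*Step 3: the weight of a flag.* Given $\varphi$, apply Lemma 3.4 with $f=\lambda^\varphi$, $x=\nu_1$, $u=\infty$ and $\eta=\rho$. Let $A_\sigma=\{\varphi':\sigma_{\nu'}=\sigma\}$. By part (b) of that lemma, $\pi(A_\sigma)\le C/\prod_jv_j$.

The flags that are not short thus have total prior mass at most $n^Ce^{-Dn}$. Use (3.13), and (3.15) with all $v_j=1$. By the choice of $D$, the typical $\varphi'$ with such flags have posterior mass $o(1)$, w.h.p.

For the short flags, integrate (3.9) over $A_\sigma$. By Markov's inequality, w.h.p. all of them satisfy

$$\int_{A_\sigma}\exp S_\infty(G,\nu',\sigma)\,\pi(d\varphi')\le e^{2\rho n}\Big/\prod_jv_j.$$

Combining this with (3.13) and (3.14) for $\varphi'$ gives

$$\int_{A_\sigma\cap\{\text{typical}\}}L(\lambda^{\varphi'})\,\pi(d\varphi')\le\exp\{\ell+\Psi(\sigma)+5\rho n\}. \tag{3.16}$$

*Step 4: improving the flag.* Let $\sigma$ be short, and suppose that (3.12) fails for some $\varphi'\in A_\sigma$. By Lemma 3.4(c), $\xi\in\sigma(t)$ for $t\le u(c)e^{\gamma n-1}$. Let $u$ be $u(c)$ rounded down to $U$, and define

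$$\sigma'(t)=\sigma(t)\quad(t\le u),\qquad\sigma'(t)=\sigma(t)\cap V_{c'}\quad(t>u).$$

The subspaces that can occur here form a finite family independent of $n$ and $\varphi$. So $\sigma'$ comes from a short flag with vectors bounded by a constant, which we take as $C_1$ in Step 2.

For $t>u$, the difference $r(t)=\dim\sigma(t)-\dim\sigma'(t)$ is the dimension of the image of $\sigma(t)$ in $V/V_{c'}$. It is therefore nonincreasing, and is a sum of at most $d$ indicators $1_{(u,w]}$ with $w\in U$. Since $\xi\notin V_{c'}$, one of these has $w\ge u(c)e^{\gamma n-1}$.

Note that $\sum_j\log v_j=\int_1^\infty\dim\sigma(t)\,dt/t$. By (3.2), and then (3.4) applied to each indicator,

$$\Psi(\sigma')-\Psi(\sigma)\ge\int_u^\infty r(t)\Big(\frac1t-\frac{Y(t)}{c'}\Big)dt\ge\Big(1-\frac c{c'}\Big)\gamma n-O(1).$$

Now use (3.16) for $\sigma$ and (3.15) for $\sigma'$. The typical part of $A_\sigma$ has posterior mass at most

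$$\exp\{8\rho n-(1-c/c')\gamma n+O(1)\}.$$

This is exponentially small, and at most $n^C$ flags are involved. ∎

*Proof of Theorem 3.2.* Choose a finite set $\Sigma$ of nonzero frequencies in the spectrum of $\lambda$ with $\sum_{\xi\notin\Sigma\cup\{0\}}|\alpha(\xi)|^2<\varepsilon/2$.

(i) Let $u_\xi$ be $u((1+\varepsilon)\kappa(\xi))$ rounded down to $U$. By Lemma 3.6, w.h.p. the sieve contains a function within $O(1/n)$ of the real part of

$$g=\alpha(0)+\sum_{\xi\in\Sigma}\alpha(\xi)e^{i\xi t}1_{[0,u_\xi]}.$$

Apply Lemma 3.3(b) and Parseval's identity on each interval cut out by the $u_\xi$. This gives $\|g-\lambda\|_Y^2\le R(1+\varepsilon)+\varepsilon n/2+o(n)$. Now use (3.10).

(ii) Truncation does not increase the error, so assume $|\tilde\lambda_n|\le B=\sup|\lambda|$. For $\xi\in\Sigma$, put $c=(1-\varepsilon)\kappa(\xi)$ and $e_\xi=e^{i\varphi(\xi)t}1_{(u(c),\infty)}$. Define $e'_\xi$ in the same way from $\varphi'$.

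Split the integral $(e_\xi,e'_\xi)_Y$ at $w=u(c)e^{2\gamma n}$. By (3.4), the first part has modulus at most $2c\gamma n$. By integration by parts, (A) and Lemma 3.7, w.h.p. the second has modulus at most

$$\frac{2n}{w\,|\varphi(\xi)-\varphi'(\xi)|}\le2ne^{-\gamma n}.$$

Since $\gamma$ is arbitrary and $|(e_\xi,e'_\xi)_Y|\le n$, we get $\mathbb E|(e_\xi,e'_\xi)_Y|=o(n)$.

Choose a scalar $z$ of modulus one with $(\tilde\lambda_n,ze_\xi)_Y=|(\tilde\lambda_n,e_\xi)_Y|$. Given the data, $\varphi$ and $\varphi'$ are independent with the same law. Hence

$$\mathbb E|(\tilde\lambda_n,e_\xi)_Y|\le B\sqrt n\;\mathbb E\big\|\mathbb E[ze_\xi\mid\text{data}]\big\|_Y\le B\sqrt n\,\big(\mathbb E|(e_\xi,e'_\xi)_Y|\big)^{1/2}=o(n).$$

Put $g=\sum_\Sigma\alpha(\xi)e_\xi$. By Lemma 3.3(b), both $(\lambda^\varphi,g)_Y$ and $\|g\|_Y^2$ equal the part of $R(1-\varepsilon)$ indexed by $\Sigma$, up to $o_P(n)$. Therefore

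$$\|\tilde\lambda_n-\lambda^\varphi\|_Y^2\ge2\operatorname{Re}(\lambda^\varphi-\tilde\lambda_n,g)_Y-\|g\|_Y^2\ge R(1-\varepsilon)-\varepsilon n/2-o_P(n).\qquad∎$$

**COROLLARY 3.8.** *Let the exposure on $[0,T]$ be either $c/(1+t)$ or the constant $cT^{-1}\log T$, where $c>0$ is not a threshold of $\lambda$. As $T\to\infty$, the optimal value of $\|\hat\lambda-\lambda_0\|_Y^2/\Lambda(T)$, in the sense of Theorem 3.2, tends to*

$$\sum_{\kappa(\xi)>c}|\alpha(\xi)|^2=\operatorname{Av}(\lambda-\lambda_{V_c})^2.$$

*Proof.* Take $n=\lceil\Lambda(T)\rceil$. In both cases $\Lambda(u)$ is convex in $\log u$ on $[1,T]$. So, for large $T$, we have $u(s)=T$ if $s<c$ and $u(s)=1$ if $s>c$. Apply dominated convergence in (3.5), and let $\varepsilon\to0$. ∎

**Remark 3.9.** For a nonconstant periodic $\lambda$, the space $V$ has dimension one. All harmonics then share the threshold

$$\kappa=1\big/\operatorname{Av}[\lambda\log(\lambda/\operatorname{Av}\lambda)].$$

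In Corollary 3.8 the whole function is recovered above this value, and only its mean below it.

**Remark 3.10.** Theorem 3.2 determines the error up to $o(n)$. If the logarithm of the observation time is $o(n)$, it yields consistency but no rate. No claim is made about the cost of computing the estimators.

## 4. Estimation in diffusion models

Let $X$ solve (1.2), where $a$ is a known predictable functional and $\lambda_0$ is a real UAP function of any sign. Put $Y=a^2$ and $dN=a\,dX$, so that $dM=a\,dW$. The likelihood is

$$L_T(\lambda)=\exp\Big\{\int_0^T\lambda\,dN-\frac12\int_0^T\lambda^2Y\,dt\Big\}.$$

For the impossibility statements we assume that it is the density with respect to the law without drift (see [12]).

We make three changes in the definitions.

1. In (2.4), $\Pi$ is the law of $g$ itself, and $\hat\lambda_T=\int g\,\Pi_T(dg)$.
2. The entropy is replaced by $H(F)=\frac12\sum_{\xi\in F}|\alpha(\xi)|^2$.
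3. Profiles are arbitrary real trigonometric polynomials. With $\psi_F=G-G_F$, the score is

$$S_u(G,\nu,\sigma)=\int_0^u\psi_{\sigma(t)}(\nu t)\,dN-\frac12\int_0^u\psi_{\sigma(t)}(\nu t)^2Y\,dt.$$

The contrast (3.7) is now $-2\log L(g)$, so $\hat\lambda_n$ is a sieve maximum likelihood estimator.

**THEOREM 4.1.** *With these definitions, Theorems 2.1 and 3.2 and Corollary 3.8 hold for the model (1.2), under the same assumptions on $Y$ and without positivity assumptions on the UAP functions. In Theorem 2.1(ii), the $a_j$ may be any summable positive sequence.*

*Proof.* The supermartingale (2.1) is replaced by $\exp\{\int_0^T\phi\,dM-\frac12\int_0^T\phi^2Y\,dt\}$. Then (2.2) holds for all $s$, with $\chi_s=\frac12s(1-s)(f-\lambda_0)^2$.

The proof of Lemma 2.2 applies with $A_T(f)=\frac18\int_0^T(f-\lambda_0)^2Y\,dt$ and $B_T=3A_T$, and bounds $A_T(\hat\lambda_T)$. Approximating $\lambda_0$ itself by a polynomial gives Theorem 2.1(i). In part (ii), the second moment of the density is at most $e^{a_j^2n}$, and the rest is unchanged.

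Inequality (3.3) holds because $F\cup F'\subset F+F'$. For $\xi\notin F$ we have $H(V)-H(F)\ge\frac12|\alpha(\xi)|^2$. So Proposition 3.1 holds. Lemma 3.3 follows from the new supermartingale.

The proof of Lemma 3.4 uses only that the $\psi_F$ are finitely many smooth functions with no harmonics in $F$. It therefore holds with the new $\psi_F$ in part (a). Since $\exp\{S_u-\int_0^u\psi_{\sigma(t)}(\nu t)\lambda_0Y\,dt\}$ has mean at most one, we obtain (3.9) and Lemma 3.5.

In Lemmas 3.6 and 3.7, (3.11) serves only to bound the drifts of the score and of the log-likelihood from below. If $|p-\lambda_{V'}|\le\rho\le1$ and $F\subset V'$, completing the square gives the same bounds:

$$\operatorname{Av}\big[\lambda(p-p_F)-\tfrac12(p-p_F)^2\big]\ge H(V')-H(F)-\rho,$$

$$\operatorname{Av}\big[\lambda p_F-\tfrac12p_F^2\big]\ge H(F)-\rho.$$

Finally, $\log L(\lambda^\varphi)=\frac12\|\lambda^\varphi\|_Y^2+\int\lambda^\varphi\,dM$, which gives (3.13) with $\ell=0$. The remaining arguments are unchanged. ∎

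**Remark 4.2.** Consider the almost periodic Ornstein–Uhlenbeck equation $dX=\lambda_0(t)X\,dt+dW$. Itô's formula for $\cos X$ and the inequality $\cos x\ge1-x^2/2$ give

$$T/2\le\big(\tfrac14+\sup|\lambda_0|\big)\Lambda(T)+o(T)\quad\text{almost surely}.$$

By Corollary 2.4, the estimator is strongly consistent in the norm (1.3) for every real UAP $\lambda_0$, with no stability condition.

**Remark 4.3.** Rational relations between frequencies can lower the thresholds. Let $\lambda_0=A(\cos\omega_1t+\cos\omega_2t+\cos\omega_3t)$ in (1.2). If the frequencies are rationally independent, each has threshold $4/A^2$. If $\omega_1/\omega_2$ is irrational and $\omega_3=\omega_1+\omega_2$, all three have threshold $8/(3A^2)$. In Corollary 3.8 they are then recovered together with two thirds of the exposure that any one of them would need alone.
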